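# Deep Neural Network Autoregressions with Many Lags: Sharp Rates without Weight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the lag order affects ReLU network autoregressions with unrestricted weights. Let the network have $W$ weights, $L$ layers and $d$ lagged outcomes as inputs. With $n$ independent observations, the squared error is of order $WL/n$. In a time series, up to logarithms, the minimax error of recursive forecasts and the worst-case in-sample error of least squares are $W(L+d)/n$, while the minimax $L^2$-error for the regression function is $WLd/n$. The upper bounds of order $W(L+d)/n$ need neither mixing nor stationarity, and cover mean, logistic and quantile autoregression. The lower bounds hold in rapidly mixing Gaussian models, for dilated convolutional networks and for fully connected networks of width at least a multiple of $d$. As consequences, a class of polylogarithmic pseudo-dimension can fit an entire white noise sample, redundant lags can improve the minimax rate polynomially, and very deep networks have a statistical advantage over wide ones.

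## 1 Introduction

Neural network forecasters are commonly given long stretches of history as inputs. In dilated convolutional networks, the number of lags is exponential in the number of layers (van den Oord et al., 2016; Bai et al., 2018). Training uses every overlapping window of a single series. It is therefore important to know whether $n$ windows of length $d$ are worth $n$ observations, $n/d$ observations, or something in between.

Much of the theory for deep neural networks (DNNs) under dependence restricts the size and sparsity of the weights (e.g., Ma and Safikhani, 2022; Kurisu et al., 2025). Brown (2024) removes both restrictions by extending the pseudo-dimension analysis of Farrell et al. (2021) to $\beta$-mixing data; see also Wu (2026). Brown's Theorem 1 bounds the in-sample and population errors by $a\,\mathrm{Pdim}/n$, up to logarithms and approximation terms, where $a$ is a block length. Overlapping windows force $a>d$, and $\mathrm{Pdim}$ is of order $WL$ up to a logarithm (Bartlett et al., 2019). The resulting bound is $WLd/n$. Whether the factor $d$ is real is not addressed there. Brown also leaves open whether one should prefer growing width or growing depth, since both attain the rate of Stone (1982) when $d$ is fixed.

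This paper gives matching upper and lower bounds. Up to logarithms, and under the conditions of Section 3, they are as follows.

| Task | Squared error |
|---|---|
| Regression with independent pairs (known) | $WL/n$ |
| Least squares, in sample, worst case | $W(L+d)/n$ |
| Recursive forecasting, minimax | $W(L+d)/n$ |
| Estimating the regression function, minimax | $WLd/n$ |
| The same, when the estimate may use $d+r-1$ lags, $1\le r\le d$ | $(d/r)\,W(L+r)/n$ |

Three consequences follow. First, pseudo-dimension does not measure overfitting in autoregressions. A convolutional class with $O(\log n)$ weights and pseudo-dimension $O(\log^3n)$ fits $n$ observations of white noise.

Second, Brown's bound is minimax optimal for the population error, but too large by a factor $\min\{L,d\}$ for the in-sample error. The population error improves by the same factor if the estimate may use $2d$ lags, although the true function depends on only $d$.

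Third, depth and width are not interchangeable. Very deep networks of fixed width keep Stone's rate in sample with polynomially many lags. The usual deep-and-wide networks lose a factor $d$.

Several earlier ideas are used, or are close to those used here. Ziemann and Tu (2022) avoid a loss from dependence under a hypercontractivity condition, which unrestricted networks do not satisfy. Sequential complexities avoid mixing conditions (Rakhlin et al., 2015), but give trivial bounds even for thresholds, whose sequential dimension is infinite (Littlestone, 1988). Smoothed online learning overcomes this when the whole covariate has a bounded density given the past (Haghtalab et al., 2021; Block et al., 2024). The proof of Theorem 1 adapts their device of drawing observations from independent pools to windows in which only one coordinate is new.

Joshi et al. (2025) show that iterating a next-token predictor can multiply its VC dimension, and also use function counts on binary windows. Han et al. (2024) emphasize that prediction can be possible where estimation is not. The term $Wd$ in the lower bounds comes from embedding the feedback code of Schalkwijk and Kailath (1966) in a network.

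Section 2 treats general sieves, Section 3 treats networks, and Section 4 concludes. Proofs are in the appendices.

**Notation.** $T_Bu=\max\{-B,\min\{B,u\}\}$ denotes clipping. The positive constants $c,C$ may change between appearances and never depend on $n$, $d$ or the network size. Suprema and selections are assumed measurable throughout.

## 2 General results for autoregressive sieve estimators

### 2.1 Estimation setting

The data are real random variables $Y_{1-d},\dots,Y_n$, and
$$X_t=(Y_{t-1},\dots,Y_{t-d}).$$
Write $E_{t-1}$ and $P_{t-1}$ for expectation and probability given all observations before time $t$. The target $m_t$ is a function of those observations, and need not be a function of $X_t$ alone.

The sieve $\mathcal F$ is a class of functions $\mathbb R^d\to[-B,B]$, where $1\le B\le n$. Given a criterion $q$, an approximate sieve estimator is any $\hat f\in\mathcal F$ with
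$$\frac1n\sum_{t=1}^nq(Y_t,\hat f(X_t))\le\inf_{f\in\mathcal F}\frac1n\sum_{t=1}^nq(Y_t,f(X_t))+\theta_n. \tag{1}$$
The in-sample error is $\|f-m\|_n^2=n^{-1}\sum_{t=1}^n(f(X_t)-m_t)^2$. A *recursive forecast* is a sequence $\tilde m_t$ computed from the observations before time $t$.

**Example 1 (Mean).** Here $q(y,u)=(y-u)^2$ and $m_t=E_{t-1}Y_t$.

**Example 2 (Logistic).** Here $Y_t\in\{0,1\}$, $q(y,u)=-yu+\log(1+e^u)$, and $m_t$ is the conditional log odds.

**Example 3 (Quantile).** Here $q$ is the check loss and $m_t$ is the corresponding conditional quantile.

Let $\Pi(N)$ be the largest number of vectors $(1\{f(x_i)>u_i\})_{i\le N}$, $f\in\mathcal F$, over all choices of $N$ pairs $(x_i,u_i)$. Complexity is measured by
$$D_r=\log\Pi(n^{15r}),\qquad r\in\mathbb N .$$
For independent data the relevant quantity is $D_1$. For an autoregression it will be $D_d$.

### 2.2 Nonasymptotic error bounds

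**Condition 1 (Domination).** There are a Borel set $\mathbb Y_n$ and a probability measure $\nu$ such that, almost surely, $P_{t-1}(Y_t\in A\cap\mathbb Y_n)\le n\,\nu(A)$ for all Borel $A$ and $1\le t\le n$.

Let $\pi_n$ be the probability that $Y_t\notin\mathbb Y_n$ for some $1\le t\le n$.

**Condition 2 (Criterion).** We have $|m_t|\le B$, and $q(y,\cdot)$ is $n$-Lipschitz on $[-B,B]$ for $y\in\mathbb Y_n$. Put $\Delta_t(u)=q(Y_t,u)-q(Y_t,m_t)$. There are $c_1,c_2,\sigma>0$ such that, almost surely, for all $|u|\le B$ and $\lambda\in\mathbb R$,
$$c_1(u-m_t)^2\le E_{t-1}\Delta_t(u)\le c_2(u-m_t)^2,\qquad E_{t-1}e^{\lambda(\Delta_t(u)-E_{t-1}\Delta_t(u))}\le e^{\lambda^2\sigma^2(u-m_t)^2/2}.$$

Suppose $B$ is fixed, $|m_t|\le B$, and $n$ is large. Both conditions then hold in Example 2. They hold in Example 1 if the innovations are conditionally subgaussian with bounded conditional densities. Take $\nu$ uniform on $\mathbb Y_n=[-2\log n,2\log n]$, which gives $\pi_n\le1/n$. The same choice works in Example 3 if the conditional density of $Y_t$ is also bounded away from zero on $[-B,B]$. In Examples 2 and 3 the exponential bound is Hoeffding's lemma.

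**Theorem 1.** *Suppose Conditions 1 and 2 hold and $n\ge3$. There is a constant $C$, depending only on $c_1,c_2,\sigma$, with the following properties.*

*(i) For $\delta\ge1$, with probability at least $1-2e^{-\delta}-2/n-\pi_n$, every $\hat f$ satisfying (1) obeys*
$$\|\hat f-m\|_n^2\le C\Big\{\inf_{f\in\mathcal F}\|f-m\|_n^2+\frac{D_d+\delta}{n}+\theta_n\Big\}.$$

*(ii) There is a recursive forecast, constructed from $\mathcal F,q,\nu$ and the constants alone, such that*
$$E\,\frac1n\sum_{t=1}^n(\tilde m_t-m_t)^2\le C\Big\{\inf_{f\in\mathcal F}E\|f-m\|_n^2+B^2\Big(\frac{D_d+d}{n}+\pi_n\Big)\Big\}.$$

Sauer's lemma gives $D_d\le Cd\,\mathrm{Pdim}(\mathcal F)\log n$. Part (i) is therefore never worse in order than blocking with $a=d$, and it requires no mixing. Unlike Brown's theorem, it requires the target to be optimal given the entire past. For deep networks, Sauer's lemma is far from sharp at $n^{15d}$ points.

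## 3 Deep neural networks with many lags

### 3.1 Architectures

All networks use the ReLU activation, have arbitrary real weights, and end with an affine output clipped by $T_B$. Biases count as weights.

A *fully connected* network has $d$ inputs and $L$ hidden layers of width $H$.

A *dilated convolutional* network has $d=2^J$ inputs, $H$ channels, and layers
$$h_t^{(l)}=\mathrm{ReLU}\big(A_lh^{(l-1)}_t+A_l'h^{(l-1)}_{t-s_l}+b_l\big),\qquad h_t^{(0)}=Y_t,\qquad l=1,\dots,L.$$
The $J$ layers preceding the last two have dilations $s_l=1,2,\dots,d/2$. All other layers are pointwise, meaning $s_l=0$. The prediction of $Y_t$ is read from $h_{t-1}^{(L)}$.

Write $\mathcal N$ for either class. The lower bounds use the following assumption, where $C_0$ is a sufficiently large universal constant.

**Assumption 1.** $B\ge1$ is fixed and $2\le d\le n/6$. Either $\mathcal N$ is fully connected with $H\ge C_0d$ and $L\ge C_0$, or it is dilated with $H\ge C_0$ and $L\ge C_0J$.

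In both cases $W\asymp H^2L$. From now on, constants may depend on $B$.

### 3.2 Error bounds for networks

**Proposition 1.** *Consider a layered ReLU architecture with $W$ possibly shared weights, $L$ hidden layers and $U$ units. Suppose every unit has a trainable bias that is not also used as a multiplier, and the output has its own bias. Then*
$$\log\Pi(N)\le W\log N+CWL\log(2U).$$

Depth does not multiply $\log N$ here. By comparison, the argument of Bartlett et al. (2019) gives order $WL\log(NU)$, and that of Goldberg and Jerrum (1995) gives order $W(U+\log N)$.

For either architecture, $W,d\le n$ implies $U\le n^2$, and hence
$$D_r\le CW(L+r)\log n. \tag{2}$$
Both parts of Theorem 1 thus have stochastic term $W(L+d)\log n/n$ in all three examples. This does not require Assumption 1.

### 3.3 Minimax rates

Let $\mathcal M$ consist of the processes
$$Y_t=f_0(X_t)+\varepsilon_t,\qquad f_0\in\mathcal N,\qquad \varepsilon_t\ \text{i.i.d. }N(0,1),$$
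that have nonrandom initial values and satisfy
$$\sup_{x,x'}\big\|P(X_{2d+1}\in\cdot\mid X_1=x)-P(X_{2d+1}\in\cdot\mid X_1=x')\big\|_{TV}\le\tfrac12 . \tag{3}$$
The windows therefore mix exponentially on the time scale $d$, the fastest that their overlap permits.

Define the minimax forecasting risk
$$R^{\rm for}=\inf_{\tilde m}\sup_{\mathcal M}E\,\frac1n\sum_{t=1}^n(\tilde m_t-f_0(X_t))^2 .$$
Next let $Y^*$ be an independent copy of the process, extended by zeros before time $1-d$. For $1\le r\le d$ define
$$R^{(r)}=\inf_{\hat g}\sup_{\mathcal M}E\,\frac1n\sum_{t=1}^n\big(\hat g(Y^*_{t-1},\dots,Y^*_{t-d-r+1})-f_0(X_t^*)\big)^2 .$$
The infimum is over all estimators $\hat g:\mathbb R^{d+r-1}\to\mathbb R$ based on the sample, whether or not they are networks. The loss in $R^{(1)}$ is the theoretical $L^2$-error of Brown (2024).

**Theorem 2.** *Suppose Assumption 1 holds and $n$ is sufficiently large.*

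*(i) The forecasting risk satisfies*
$$\frac{c}{\log n}\min\Big\{1,\frac{W(L+d)}n\Big\}\le R^{\rm for}\le C\,\frac{W(L+d)}{n}\log n .$$

*(ii) If $WLd\le n$, then for all $1\le r\le d$,*
$$\frac c{\log n}\cdot\frac dr\cdot\frac{W(L+r)}{n}\le R^{(r)}\le C\,\frac dr\cdot\frac{W(L+r)}n\log^2n .$$

*(iii) In all cases, $R^{(1)}\ge c\min\{1,WLd/n\}$.*

If the pairs $(X_t,Y_t)$ were independent with the same marginal laws, least squares would attain $WL/n$ up to logarithms. The losses in Theorem 2 are therefore due to dependence alone, and no estimator avoids them.

The two tasks can differ drastically. For a dilated network with $H=C_0$ and $L\asymp d\asymp n^{1/3}$, forecasts converge at rate $n^{-1/3}$ up to logarithms, while no estimator of $f_0$ is uniformly consistent.

**Remark 1 (Why redundant lags help).** A rare event that is absent from the sample can affect the next $d$ outcomes. A recursive forecaster learns its effect from the first few of them. A function of $d$ lags sees those outcomes but not all of their regressors, and so may be unable to learn from them. A function of $d+r-1$ lags sees $r-1$ complete pairs. By part (ii), $r=\min\{L,d\}$ already gives the forecasting rate.

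**Remark 2 (The price of unrestricted weights).** Suppose the weights are bounded by a fixed power of $n$. The usual supremum-norm cover then has logarithmic size $O(WL\log n)$, and Lemma 3 below gives forecasting error $O((WL\log n+d)/n)$. The term $Wd$ is thus the cost of removing weight bounds, and the networks that produce it have very large weights. The gap between forecasting and estimation has a different source. Part (iii) is proved on a family of $2^K$ functions, for which forecasting costs $O(K/n)$ and estimation costs at least $cKd/n$.

### 3.4 Least squares and the choice between depth and width

The in-sample bound is attained on white noise.

**Theorem 3.** *Suppose Assumption 1 holds, $n$ is sufficiently large, and $Y_{1-d},\dots,Y_n$ are i.i.d. $N(0,1)$, so that $f_0=0$. Put $\eta=\min\{1,W(L+d)/n\}$.*

*(i) Every least squares estimator over $\mathcal N$ with $\theta_n\le c\eta$ satisfies*
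$$E\|\hat f-f_0\|_n^2\ge c\eta/\sqrt{\log n}.$$

*(ii) If $Wd\ge Cn\log n$, then with probability at least $1-2/n$,*
$$\inf_{f\in\mathcal N}\ \max_{1\le t\le n}|f(X_t)-T_BY_t|=0 .$$
*Part (ii) holds uniformly in $B$.*

For example, take a dilated network with $H=C_0$, $d\asymp n$, and $L$ a large multiple of $\log n$. It has $O(\log n)$ weights and, by Proposition 1, pseudo-dimension $O(\log^3n)$. With $B=\log n$, it nevertheless drives the least squares criterion to zero with probability tending to one.

Now suppose the conditional mean depends on a fixed number $k$ of unknown distributed lags:
$$Y_t=g(a_1^\top X_t,\dots,a_k^\top X_t)+\varepsilon_t,\qquad\|a_i\|_1\le1 .$$
Here $g$ belongs to a fixed Hölder ball of smoothness $p$ on $\mathbb R^k$, and $|g|\le B$. The innovations and initial values are i.i.d. $N(0,1)$. Put $G=n^{k/(4p+2k)}$. The two growth regimes of Kohler and Langer (2021) and Brown (2024) are fixed width with $L\asymp G$, and logarithmic depth with $H\asymp G$.

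**Corollary 1.** *Let $2\le d\le G/C_0$ and $\theta_n\le cn^{-2p/(2p+k)}$. Consider least squares over fully connected networks.*

*(i) If $H$ is a sufficiently large constant and $L\asymp G$, then with probability $1-O(1/n)$,*
$$\|\hat f-f_0\|_n^2\le n^{-2p/(2p+k)}\log^Cn .$$

*(ii) If $H\ge G$ and $L\ge C_0$, then at $g=0$,*
$$E\|\hat f-f_0\|_n^2\ge \frac{c}{\sqrt{\log n}}\min\{1,\ d\,n^{-2p/(2p+k)}\}.$$

When $d$ is a power of $n$, the in-sample errors of the two regimes therefore differ polynomially.

## 4 Summary and extensions

For unrestricted ReLU autoregressions, depth and lag order add in the forecasting and in-sample errors. They multiply in the error for the regression function. Pseudo-dimension alone gives the forecasting rate when $L\gtrsim d$, and can understate it exponentially otherwise.

The upper bounds also apply to ReLU recurrent networks unrolled over $d$ lags, with $L$ the unrolled depth. The lower bounds are proved only for Gaussian mean regression under Assumption 1. In particular, the rate for fully connected networks whose width and depth are both much smaller than $d$ remains open. The forecasts that attain the upper bounds average over exponentially many networks, and no claim is made about efficient computation.

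## Appendix A. Proof of Theorem 1

Let $\mathbb U\subset[-B,B]$ be a grid that contains both endpoints, has mesh at most $n^{-2}$, and has at most $3n^3$ points. Let $\bar f$ be $f$ rounded up to $\mathbb U$. On any $N$ inputs, the functions $\bar f$ have at most $\Pi(3n^3N)$ distinct restrictions.

### A.1 Supporting results

**Lemma 1.** *For $u\in\mathbb U$, let $\phi_t(u)$ be a function of the observations up to time $t$ with $E_{t-1}e^{2\phi_t(u)}\le1$. Under Condition 1,*
$$P\Big(\sup_{f\in\mathcal F}\sum_{t=1}^n\phi_t(\bar f(X_t))>D_d+\delta+1,\ \ Y_1,\dots,Y_n\in\mathbb Y_n\Big)\le e^{-\delta}+\frac1n .$$

*Proof.* Condition on the initial values. Let $p_t(y\mid Y_{<t})\le n$ be the $\nu$-density of the conditional law of $Y_t$ restricted to $\mathbb Y_n$. Set it to zero on the null set of histories where an assumption fails.

Take $M=3n^9$. On an auxiliary space, draw independent $\xi_{t,i}\sim\nu$ for $t\le n$ and $i\le M$. Draw independent uniform indices $J_t\in\{1,\dots,M\}$, and put $Y_t=\xi_{t,J_t}$. Let $Q$ have density $\prod_tp_t(Y_t\mid Y_{<t})$ with respect to this auxiliary law. Under $Q$, the vector $(Y_1,\dots,Y_n)$ has its true law restricted to $\mathbb Y_n^n$.

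Let $G_t$ be the event that
$$\frac1M\sum_{i=1}^Mp_t(\xi_{t,i}\mid Y_{<t})\,e^{\phi_t(u;\,Y_{<t},\,\xi_{t,i})}\le1+\frac1n\qquad\text{for all }u\in\mathbb U .$$
Under the auxiliary law, and given everything drawn before time $t$, the summands are i.i.d. with mean at most $1$ and second moment at most $n$. By Chebyshev's inequality, $G_t^c$ has conditional probability at most $3n^3\cdot n\cdot n^2/M=n^{-3}$. In the density of $Q$, the factor at time $t$ is at most $n$, and the other factors integrate to at most one. Hence $Q(\bigcup_tG_t^c)\le1/n$.

Now condition on all the $\xi_{t,i}$. The inputs $X_1,\dots,X_n$ lie in a fixed set of at most $nM^d$ points. Since $3n^4M^d\le n^{15d}$, at most $e^{D_d}$ restrictions $\bar f$ need to be considered. Fix one of them. Neither $G_t$ nor $\bar f(X_t)$ depends on $J_t,\dots,J_n$. Averaging successively over $J_n,\dots,J_1$ therefore gives
$$E\Big[\prod_{t=1}^np_t(Y_t\mid Y_{<t})\,e^{\phi_t(\bar f(X_t))}1_{G_t}\ \Big|\ \xi\Big]\le(1+1/n)^n\le e .$$
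Markov's inequality and a union bound complete the proof. ∎

**Lemma 2.** *Suppose $D_r\le n$, and let $Q$ be a probability measure on $\mathbb R^d$. There is $\mathcal F'\subset\mathcal F$ with $\log|\mathcal F'|\le D_r$ such that every $f\in\mathcal F$ has an $f'\in\mathcal F'$ with $Q(\bar f\ne\bar f')\le n^{-r-1}$.*

*Proof.* Suppose $e^{D_r}+1$ rounded functions disagree pairwise with probability greater than $n^{-r-1}$. Draw $n^{r+3}$ independent points from $Q$. Some pair agrees on all of them with probability at most $(e^n+1)^2e^{-n^2}<1$. So some sample separates all these functions. This contradicts $3n^{r+6}\le n^{15r}$. A maximal separated subset therefore has the required properties. ∎

**Lemma 3 (Exponential weights).** *Suppose Condition 2 holds and $\mathcal F'\subset\mathcal F$ is finite. Put $\lambda=\min\{c_1/\sigma^2,\,1/(2c_1B^2)\}$. Let $\omega_t$ be the probability vector on $\mathcal F'$ proportional to $\exp\{-\lambda\sum_{1\le s<t}q(Y_s,f(X_s))\}$, and let $\tilde m_t=\sum_f\omega_t(f)f(X_t)$. Then*
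$$E\sum_t(\tilde m_t-m_t)^2\le CB^2\log|\mathcal F'|+C\min_{f\in\mathcal F'}E\sum_t(f(X_t)-m_t)^2 .$$
*This holds for any inputs $X_t$ that are known before $Y_t$ is observed.*

*Proof.* This is the standard mixture argument (cf. Yang and Barron, 1999). Put $R_t=\sum_f\omega_t(f)e^{-\lambda\Delta_t(f(X_t))}$. Use Condition 2, the inequality $e^{-z}\le1-z/2$ on $[0,1]$, and Jensen's inequality to get
$$E_{t-1}R_t\le\sum_f\omega_t(f)e^{-\lambda c_1(f(X_t)-m_t)^2/2}\le1-\frac{\lambda c_1}{4}(\tilde m_t-m_t)^2 .$$
Thus $E_{t-1}(-\log R_t)\ge\lambda c_1(\tilde m_t-m_t)^2/4$. The product of the $R_t$ telescopes, so for every $f\in\mathcal F'$,
$$-\sum_t\log R_t\le\log|\mathcal F'|+\lambda\sum_t\Delta_t(f(X_t)).$$
Take expectations and apply the upper curvature bound. ∎

### A.2 Proof of the theorem

(i) Put $\lambda=c_1/\sigma^2$. By Condition 2, Lemma 1 applies to both
$$\frac\lambda2\Big\{\frac{c_1}2(u-m_t)^2-\Delta_t(u)\Big\}\qquad\text{and}\qquad\frac\lambda2\Big\{\Delta_t(u)-\Big(c_2+\frac{c_1}2\Big)(u-m_t)^2\Big\}.$$
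Let $\Lambda=2(D_d+\delta+1)/\lambda$. With the stated probability, all $Y_t$ lie in $\mathbb Y_n$ and, for every $f$,
$$\frac{c_1}2n\|\bar f-m\|_n^2-\Lambda\le\sum_t\Delta_t(\bar f(X_t))\le\Big(c_2+\frac{c_1}2\Big)n\|\bar f-m\|_n^2+\Lambda .$$
Rounding changes each function value by at most $n^{-2}$, and the middle sum by at most one. Apply the left inequality to $\hat f$, the right inequality to an arbitrary $f$, and use (1).

(ii) The claim is trivial if $D_d>n$. Otherwise apply Lemma 2 with $r=d$ and $Q=\nu^{\otimes d}$. For $t>d$, the law of $X_t$ restricted to $\mathbb Y_n^d$ is at most $n^dQ$. Hence $P(\bar f(X_t)\ne\bar f'(X_t))\le1/n+\pi_n$, and
$$E\|f-f'\|_n^2\le CB^2(d/n+\pi_n).$$
Lemma 3 gives the result. ∎

## Appendix B. Proof of Proposition 1

Two classical bounds are used for polynomials of degree at most $\Delta$ in $W$ real variables.

- Any $s\ge W$ such polynomials have at most $2(2es\Delta/W)^W$ vectors of strict signs (Anthony and Bartlett, 1999, Theorem 8.3).
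- Their common zero set has at most $(2\Delta)^W$ connected components (Milnor, 1964).

The proof combines the layerwise count of Bartlett et al. (2019) with a standard reduction to $W$ tight constraints (Basu et al., 2006, Chapter 13).

Fix $(x_i,u_i)_{i\le N}$. Clipping cannot increase the number of vectors being counted, so ignore it. A *pattern* $\varsigma$ specifies, for each $i$, the sign of every preactivation and the sign of the output minus $u_i$. Given $\varsigma$, each of these quantities is a polynomial of degree at most $L+1$ in the weights. Each polynomial is nonzero because it contains a bias as a monomial. Let $\mathcal P_\varsigma$ be the set of these polynomials, each multiplied by its specified sign.

Every vector being counted comes from a pattern that is realized with all signs strict. To see this, first lower the output bias slightly, and then perturb all weights to avoid finitely many zero sets. It suffices to count such patterns. Fix a weight vector realizing each one.

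Assign a number $\epsilon_P>0$ to each $P\in\bigcup_\varsigma\mathcal P_\varsigma$. Choose these numbers small enough that every set
$$C_\varsigma=\{P\ge\epsilon_P\text{ for all }P\in\mathcal P_\varsigma\}$$
is nonempty. Choose them also so that no $W+1$ of the equations $P=\epsilon_P$ have a common solution. This is possible because a polynomial image of $\mathbb R^W$ in $\mathbb R^{W+1}$ has measure zero. By induction over the layers, every point of $C_\varsigma$ realizes $\varsigma$. The sets $C_\varsigma$ are therefore disjoint.

Take a point of $C_\varsigma$ whose set $\mathcal Q$ of tight constraints is maximal under inclusion. Then $|\mathcal Q|\le W$. Let $V$ be the connected component of $\{P=\epsilon_P\text{ for all }P\in\mathcal Q\}$ through this point. The set $V\cap C_\varsigma$ is closed in $V$. It is also open in $V$, since by maximality all other constraints are strict at each of its points. Hence $V\subset C_\varsigma$.

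The number of patterns is thus at most $(2L+2)^W$ times the number of possible sets $\mathcal Q$. Such a set is determined by at most $W$ pairs, each consisting of an index $i$ and a unit or the output, together with the restriction of $\varsigma$ to those indices. There are at most $(3NU)^W$ choices of pairs.

For fixed indices and fixed signs in the earlier layers, the next layer involves at most $WU$ polynomials. There are therefore at most $[2(2eU(L+1))^W]^{L+1}$ realizable restrictions. Multiply these bounds and use $L\le U$. ∎

## Appendix C. Proofs for Sections 3.3 and 3.4

### C.1 A network construction

Let $\mathbb M\subset\mathbb R$ be a union of at most two intervals, and call its elements *markers*. For $x=(x_1,\dots,x_d)$, let $j$ be the smallest index with $x_j\in\mathbb M$. Given a function $w$ and numbers $\rho,\gamma\ge0$, define
$$S(x)=\rho^{j-1}w(x_j)-\gamma\sum_{i<j}\rho^ix_i , \tag{4}$$
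with $S(x)=0$ if there is no marker, and with $0^0=1$.

A marker at time $\tau$ starts an *episode*, which lasts until the next marker or for $d$ steps. Write $S_t=S(X_t)$. Within the episode,
$$S_{\tau+1}=w(Y_\tau),\qquad S_{t+1}=\rho(S_t-\gamma Y_t). \tag{5}$$

**Lemma 4.** *Under Assumption 1 there is a universal $c_0>0$ with the following property. Suppose that either*

*(a) $w$ is a real step function with at most $c_0W$ pieces, or*

*(b) on $\mathbb M$, $w$ is a two-valued function of $|y|$ that is constant on each of at most $c_0WL$ adjacent cells of equal length.*

*Let $\mathbb G_R$ be the set of $y\in[-R,R]$ at distance at least $1/R$ from zero, from the endpoints of $\mathbb M$, and from the boundaries of the pieces or cells. For every $R$, the class $\mathcal N$ contains networks that agree on $\mathbb G_R^d$ with $T_BS(x)$ and with $T_B[S(x)\operatorname{sign}(x_d)]$.*

*Proof.* A continuous piecewise linear function with at most $cH^2L$ breakpoints on a compact interval is computed exactly by a ReLU network of width $H\ge8$ and depth $L\ge2$ (Daubechies et al., 2022, Theorem 3.1). Replace jumps by narrow ramps. In case (a), $w$ is then computed on $\mathbb G_R$ with width $H/2$ and depth $L/2$.

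The same size suffices in case (b), by bit extraction (cf. Bartlett et al., 2019). Divide the cells into at most $cW$ groups of $L_1\asymp L$ cells. Two piecewise linear functions give the binary code $z=\sum_{l\le L_1}z_l2^{-l}$ of the current group and the position $v\in(0,L_1)$ within it. Then run $L_1$ rounds of constant size. Each round reads the digit $\zeta=1\{z\ge1/2\}$, adds it to the output if $0<v<1$, and replaces $(z,v)$ by $(2z-\zeta,v-1)$. Ramps make these comparisons exact on $\mathbb G_R\cap\mathbb M$. An affine map converts the output digit to the required value.

The indicators of $\mathbb M$ and of $(0,\infty)$ take a constant number of units. Products with binary variables use the *gate*
$$(1-I)z=\mathrm{ReLU}(z-AI)-\mathrm{ReLU}(-z-AI),\qquad I\in\{0,1\},\quad|z|\le A .$$
All quantities are bounded on $[-R,R]^d$, so a suitable $A$ exists.

*Fully connected case.* Compute $I_j=1_{\mathbb M}(x_j)$ and $e_j=\mathrm{ReLU}(I_j-\sum_{i<j}I_i)$. The latter indicates the first marker. Gates give
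$$v=\sum_je_jx_j,\qquad z=\sum_je_j\sum_{i<j}\rho^ix_i .$$
Compute $w(v)$ while carrying $(e_j)$, $z$ and $1\{x_d>0\}$ forward. Further gates give $S=\sum_je_j\rho^{j-1}w(v)-\gamma z$ and its product with $\operatorname{sign}(x_d)$. The extra width is $O(d)$ and the extra depth is $O(1)$.

*Dilated case.* The pointwise layers compute
$$I_t^{[1]}=1_{\mathbb M}(Y_t),\qquad V_t^{[1]}=I_t^{[1]}w(Y_t)-(1-I_t^{[1]})\gamma\rho Y_t .$$
The layer with dilation $s$ uses gates to compute
$$V_t^{[2s]}=V_t^{[s]}+\rho^s(1-I_t^{[s]})V_{t-s}^{[s]},\qquad I_t^{[2s]}=I_t^{[s]}+(1-I_t^{[s]})I_{t-s}^{[s]} .$$
By induction, $I_t^{[s]}$ indicates a marker among $Y_t,\dots,Y_{t-s+1}$. Likewise, $V_t^{[s]}$ is the sum of $\rho^iV^{[1]}_{t-i}$ over $i<s$, stopped at the first marker. Thus $S(X_t)=I_{t-1}^{[d]}V_{t-1}^{[d]}$. One more channel, delayed by $s$ in each of these layers, delivers $1\{Y_{t-d}>0\}$. The last two layers apply the remaining gates. ∎

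### C.2 Lower bounds in Theorem 2

**Set-up.** Put $h=1/(16n)$. For $K\le n$, let $\mathbb M=\{y:1<|y|<1+Kh\}$. A marker $y$ has *label* $k$ if $(k-1)h<|y|-1\le kh$, and then $w(y)=w_k$. All initial values equal $1/2$. Three families of functions $f_w$ are used.

- **Family A.** $K=\lfloor\min\{c_0W/2,\,n/d\}\rfloor$ and $f_w=S$, with parameters given below.
- **Family B.** $K=\lfloor\min\{c_0WL,\,n\}\rfloor$ and $f_w=S$, with $\rho=\gamma=0$ and $w_k=\pm1/2$.
- **Family C.** $K=\lfloor\min\{c_0WL,\,n/d\}\rfloor$ and $f_w=S\operatorname{sign}(x_d)$, with $\rho=1$, $\gamma=0$ and $w_k=\pm1/(2\sqrt r)$.

Given the past, any specified label has probability at most $h$. Its probability is at least $0.4h$ if the conditional mean is zero, and at least $0.2h$ if that mean lies in $[-1/2,1/2]$. In Families A and C, a marker has conditional probability at most $Kh\le1/(16d)$.

It suffices to prove the bounds for the functions $T_Bf_w$, with estimators clipped to $[-B,B]$. Indeed, drive this process and the network process from Lemma 4 with the same innovations. As $R\to\infty$, their paths and conditional means coincide with probability tending to one, uniformly in $w$. The losses are bounded, so the risks converge uniformly over estimators.

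The network processes satisfy (3) for large $R$. In Families A and C, from any initial state, the next $2d$ values lie in $\mathbb G_R\setminus\mathbb M$ with probability at least $7/8-o(1)$. On that event $X_{2d+1}$ consists of innovations alone. In Family B, up to probability $o(1)$, the values $Y_{d+1},\dots,Y_{2d}$ follow a first-order autoregression whose mean lies in $[-1/2,1/2]$. Any two such laws are within $\|N(\tfrac12,1)-N(-\tfrac12,1)\|_{TV}<0.4$ of each other.

**Family A gives the term $Wd$ in both risks.** Put
$$b^2=\frac1{16\log n},\qquad\gamma=\frac{b^2}{1+b^2},\qquad\rho=\sqrt{1+b^2},$$
and draw the $w_k$ independently from $N(0,b^2)$. Allow the forecaster to see an additional independent path of length $n$ with the same $w$. A lower bound for this forecaster applies to $R^{\rm for}$. It also applies to every $R^{(r)}$, with the sample as the additional path.

First consider the unclipped process. Call an episode *fresh* if its label occurs neither earlier nor in the additional path. The likelihood factorizes over labels. At the start of a fresh episode, $S_t$ is therefore conditionally $N(0,b^2)$ given everything observed.

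This property persists through the episode. If $S_t\sim N(0,b^2)$ and $Y_t=S_t+\varepsilon_t$, then $S_t-\gamma Y_t$ is independent of $Y_t$ and has variance $b^2/\rho^2$. By (5), $S_{t+1}$ is again conditionally $N(0,b^2)$. At every time in a fresh episode, every forecast thus has conditional squared error at least $b^2$.

Fix a label $k$ and a time $\tau\le n-d$. With probability at least $1-2nh-dKh\ge13/16$, label $k$ is still unseen and $X_\tau$ contains no marker. Label $k$ then occurs at $\tau$ with probability at least $0.4h$. Its episode lasts $d$ steps with probability at least $15/16$. The expected total squared error is therefore at least
$$b^2\cdot0.3h\cdot K(n-d)d\ \ge\ cKd/\log n .$$

It remains to account for clipping. Within any episode, $S_{t+1}=\rho((1-\gamma)S_t-\gamma\varepsilon_t)$. Hence every nonzero $S_t$ is one of at most $n^3$ variables indexed by $(k,\tau,t)$, each distributed as $N(0,b^2)$. Over both paths, their largest absolute value has bounded fourth moment and exceeds one with probability at most $4n^{-5}$. By Cauchy–Schwarz, clipping changes the expected total error by $O(n^{-3/2})$. Consequently,
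$$R^{\rm for},\ R^{(r)}\ \ge\ \frac c{\log n}\min\{1,Wd/n\}. \tag{6}$$

**Family B gives the term $WL$ in forecasting.** Draw the signs of the $w_k$ independently and uniformly. Each label occurs by time $n-1$ with probability at least $1-(1-0.2h)^{n-1}\ge c$. Immediately after its first occurrence, $w_k$ is still conditionally uniform. The next forecast then has conditional squared error at least $1/4$. Hence
$$R^{\rm for}\ge cK/n\ge c\min\{1,WL/n\}. \tag{7}$$

**Family C gives the term $WLd/r$ in estimation.** Fix $k$, and let $w'$ be $w$ with the sign of $w_k$ reversed. The two sample laws agree on the event that label $k$ never occurs. This event has probability at least $15/16$.

Now consider the independent copy, and drop the stars. Fix $2d<\tau\le n-d$ and $1\le j<d$, and put $t=\tau+j$. Let $\mathcal E$ be the event that label $k$ first occurs at $\tau$ and that no other marker occurs at times $\tau-2d,\dots,t-1$.

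Let $F$ reverse the signs of the coordinates $y_{s-d}$ with $\tau<s\le t-r$. It preserves Lebesgue measure. It preserves $\mathcal E$, because labels depend only on absolute values. It also leaves the estimator's input $(y_{t-1},\dots,y_{t-d-r+1})$ unchanged.

Let $p_w$ be the density of $(Y_1,\dots,Y_{t-1})$. For $y\in\mathcal E$, compare the factors at time $s$ in $p_w(y)$ and $p_{w'}(Fy)$.

- For $s\le\tau-d$, they involve neither $w_k$ nor a reversed coordinate, so they agree.
- For $\tau-d<s\le\tau$, the conditional mean is zero, so they agree by symmetry.
- For $\tau<s\le t-r$, the conditional mean is $w_k\operatorname{sign}(y_{s-d})$. Both signs are reversed, so they agree.
- At most $r-1$ final factors remain. They form Gaussian densities with identity covariance and opposite mean vectors of norm at most $1/2$. These means are determined by time $\tau$.

The last two Gaussian laws share mass at least $0.6$, of which at most $1/16$ involves a marker. The requirements of $\mathcal E$ on the earlier coordinates hold with probability at least $\frac{13}{16}\cdot0.4h\cdot\frac{15}{16}$. Therefore
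$$\int_{\mathcal E}\min\{p_w(y),p_{w'}(Fy)\}\,dy\ge0.15h .$$

So the laws of the input at time $t$ under $w$ and $w'$ have a common component of mass at least $0.15h$. It is carried by the inputs whose most recent marker has lag $j$ and label $k$. For fixed $t$, these sets are disjoint as $(k,j)$ varies. On such a set $f_{w'}=-f_w$, and
$$\tfrac12(\hat g-f_w)^2+\tfrac12(\hat g-f_{w'})^2\ge\frac1{4r}.$$
Average over uniform signs, pairing $w$ with $w'$ for each $k$. There are $(n-3d)(d-1)\ge nd/4$ pairs $(\tau,j)$. Thus
$$R^{(r)}\ge\frac1n\cdot K\cdot\frac{nd}4\cdot\frac{15}{16}\cdot\frac{0.15h}{4r}\ge\frac cr\min\{1,WLd/n\}. \tag{8}$$

Inequalities (6)–(8) give all the lower bounds. ∎

### C.3 Upper bounds in Theorem 2

Part (i) follows from Theorem 1(ii) and (2).

For part (ii), put $a=2d(\lceil2\log_2n\rceil+1)$ and $N=\lfloor n/a\rfloor$. The claim is trivial if $N=0$ or $D_r>n$. Otherwise, retain the $N$ stretches of $d+r$ observations that end at times $a,2a,\dots,Na$.

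By (3), the joint law of these stretches is within $1/n$ in total variation of that of independent stationary stretches. Also by (3), the time-averaged law in the definition of $R^{(r)}$ is within $Ca/n$ of the stationary law. Both discrepancies are smaller in order than the claimed bound. We may therefore use independent stationary stretches and the stationary loss.

Each stretch consists of an initial window and $r$ further outcomes, and so supplies $r$ complete pairs. Condition on the $N$ initial windows. Let $Q$ be the average, over $i\le N$ and $j\le r$, of the law of the window obtained by appending $j-1$ independent draws from $\nu$ to initial window $i$. Here $\nu$ is uniform on $[-2\log n,2\log n]$.

Let $\mathcal F'$ be the set given by Lemma 2 for this $Q$, and let $f'\in\mathcal F'$ correspond to $f_0$. Outside a truncation event of probability at most $1/n$, the expected number of the $Nr$ pairs at which $\bar f'\ne\bar f_0$ is at most $Nr\cdot n^{r-1}n^{-r-1}\le1$. Run the forecast of Lemma 3 through the pairs, stretch by stretch. Its expected total squared error is at most $C(D_r+1)$.

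Define $\hat g_{ij}$ at a new input as follows. Take the most recent $d+j-1$ values of the input, and substitute them for the first $d+j-1$ values of stretch $i$. Rerun the whole procedure, including the choice of $\mathcal F'$, and report the forecast for pair $j$ of stretch $i$. This forecast does not use the later values of that stretch.

For a stationary input independent of the sample, the substitution leaves the joint distribution unchanged. The risk of $\hat g_{ij}$ therefore equals the expected squared error of the original forecast for pair $(i,j)$. By convexity and (2), the estimator $\hat g=(Nr)^{-1}\sum_{i,j}\hat g_{ij}$ has risk at most
$$\frac{C(D_r+1)}{Nr}\le C\,\frac dr\cdot\frac{W(L+r)}n\log^2n .\qquad∎$$

### C.4 Proof of Theorem 3

**Fitting the episodes.** Suppose at most $c_0W$ observations are markers. Their values are almost surely distinct. A step function as in Lemma 4(a) can therefore satisfy
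$$w(Y_\tau)=\sum_{i=1}^d\rho^{1-i}Y_{\tau+i}$$
at every marker, where $Y_s=0$ for $s>n$. Take $\gamma=1$. If the most recent marker in $X_t$ is $Y_\tau$ and $t=\tau+j$, then (4) gives
$$S(X_t)=Y_t+\sum_{i=j+1}^d\rho^{j-i}Y_{\tau+i}\longrightarrow Y_t\qquad\text{as }\rho\to\infty .$$
Place the jumps of $w$ away from the data and take $R$ large. The resulting networks approach $T_BY_t$ whenever $X_t$ contains a marker, and equal zero at all other sample inputs.

**Part (ii).** Let $\mathbb M$ be an interval of Gaussian probability $\alpha=\min\{1,2\log n/d\}$. Every window contains a marker with probability at least $1-1/n$. By Chernoff's inequality, there are at most $4n\alpha$ markers with probability at least $1-1/n$. Finally, $4n\alpha\le c_0W$ when $Wd\ge(8/c_0)n\log n$.

**Part (i).** Define the gain
$$\Gamma(f)=\sum_{t=1}^n\{2Y_tf(X_t)-f(X_t)^2\}.$$
We first show that $E\sup_{\mathcal N}\Gamma\ge cn\eta$.

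Use the markers and the value of $K$ from Family A. Fix $t$ and $j\le d$. Consider the event that $Y_{t-j}$ is the only marker in $X_t$, that $1/2\le|Y_t|\le1$, and that fewer than $K$ other observations are markers. The expected number of other markers is at most $K/8$. By independence and Markov's inequality, the event has probability at least $cKh$. In the limit $\rho\to\infty$, the fitted network gains at least $1/4$ at each such $t$ and loses nothing at other times. Summing over $t$ and $j$ gives
$$E\sup\Gamma\ge cKd\ge c\min\{n,Wd\}.$$

Next use the cells and the value of $K$ from Family B. Set $w_k=1$ if label $k$ occurs exactly once among $Y_0,\dots,Y_{n-1}$ and the following observation is at least $2$. Otherwise set $w_k=0$. Each label qualifies with probability at least $c$, and then contributes a gain of at least $3$. Lemma 4(b), with $\rho=\gamma=0$, gives $E\sup\Gamma\ge c\min\{n,WL\}$.

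It remains to convert gain into error. Doubling the output weights shows that $T_B(2\hat f)\in\mathcal N$. For $|u|\le B$ and $u'=T_B(2u)$, we have $|2u-u'|\le2u^2$. Therefore
$$2(2yu-u^2)-(2yu'-u'^2)\le(2+4|y|)u^2 .$$
By (1), $2\Gamma(\hat f)-\Gamma(T_B(2\hat f))\ge\sup\Gamma-2n\theta_n$. Hence
$$\sup\Gamma-2n\theta_n\le\sum_t(2+4|Y_t|)\hat f(X_t)^2 .$$
The terms with $|Y_t|>2\sqrt{\log n}$ have total expectation $O(1/n)$. Taking expectations proves (i). ∎

### C.5 Proof of Corollary 1

By Kohler and Langer (2021, Theorem 2), a ReLU network of sufficiently large fixed width and depth of order $G$ approximates $g$ on $[-A,A]^k$ within $CA^{4\lceil p\rceil}G^{-2p/k}$, provided $A\ge1$ and $G^{2p/k}\ge CA^{4\lceil p\rceil}$. Take $A=2\log n$ and absorb the vectors $a_i$ into the first layer. All observations lie in $[-A,A]$ with probability $1-O(1/n)$.

Since $d\le G$, we have $W\le CG$ and $W(L+d)\le CG^2$. Theorem 1(i) with $\delta=\log n$, together with (2), gives part (i). For part (ii), Assumption 1 holds and $W\ge cG^2$, so Theorem 3(i) applies. ∎
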